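# Matching Bounds on the Size of Multi-Task Neural Controllers at Fixed $\mathcal H_2$ Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent neural controller can be moved from one task to another by changing only its bias vector. We determine how many neurons it needs for its linearizations to approximate $M$ stable linear systems of order at most $n$, with $m$ inputs and $p$ outputs. Let $q=\max\{m,p\}$, and require the total squared $\mathcal H_2$ error to be at most a fixed fraction of the total squared norm of the systems. With no restriction on the magnitude or precision of the weights, the worst-case number of neurons is

$$n+\min\Big\{Mn,\ \sqrt{\frac{Mnq}{\log(1+Mn/q)}},\ \frac{nq}{\log(1+n)}\Big\},$$

up to factors that depend only on the accuracy. This holds for all $M,n,m,p$, with no assumption on the damping, conditioning or similarity of the systems. Because of the logarithms, the controller can have far fewer parameters than the systems it approximates. The upper bound is probabilistic. The lower bound comes from the degree of an algebraic variety.

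## I. Introduction

Casti, Baggio, Zampieri and Pasqualetti [1] proposed a controller modeled on neuromodulation. Its connectivity is shared by all tasks, and a bias vector selects the operating point and hence the local linear dynamics. They formulated its design as an $\mathcal H_2$ approximation problem, and studied how the error depends on the number of neurons and on the tasks. The value of the architecture rests on this dependence, since $M$ separate controllers of order $n$ need only $Mn$ states.

We find the order of the worst-case size at every fixed accuracy. It differs from what a count of parameters suggests. For example, let $m=p=\lceil\log n\rceil$ and $M\ge n^2$. Zero error requires $\Omega(n\log n)$ neurons in the worst case. For any fixed relative error, $O(n)$ neurons suffice, which is the order needed for a single task.

**Related work.** The upper bound in [1] uses the same linearization for every task, so for distinct tasks it does not vanish as the network grows. The lower bounds in [1] concern other error measures, and a lower bound for the $\mathcal H_2$ cost is left open.

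Gain modulation in recurrent networks is studied numerically in [2]. Williams et al. [3] prove finite-horizon universality of bias tuning, without sharp bounds on the width. Cheung et al. [4] store several models in shared weights, and Adler and Shavit [5] bound the size of networks that compute Boolean functions in superposition. These works do not determine the cost in [1].

In programmable optics, exact synthesis of $\ell\times\ell$ unitary matrices takes order $\ell^2$ tunable elements [6]. Hamerly et al. [7] show that on average these elements need only a small part of their range, which suggests that they have spare capacity. Logarithmically many bits per parameter also appear in coin weighing [8] and in the VC dimension of threshold networks [9].

Several of our tools are borrowed. Lemma IV.1 is a weighted form of the atomic decompositions of Peller and of Coifman and Rochberg; see [10] and, for their use in system identification, [11]. Sampling atoms is Maurey's method [12]. The filter bank uses Forster's isotropic position [13], and it serves to split a long sum in the manner of Paterson and Stockmeyer [14]. The graph in Lemma III.3 adapts a construction of Alon, Moitra and Sudakov [15].

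**Paper contribution.** First, we show that a circuit with $O(\ell\sqrt{M/\log(1+M)})$ tunable nodes can return an unbiased estimate, with bounded relative noise, of any one of $M$ stored $\ell\times\ell$ matrices. Second, for $q<n$, we reduce an arbitrary stable system to $O(n)$ scalars and four matrices of side $O(\sqrt{nq})$ that tolerate this noise. Third, we prove an explicit $\mathcal H_2$ lower bound. Together these results give matching bounds at fixed accuracy in all four dimensions of the problem.

**Paper organization.** Section II states the problem and the main theorem. Section III treats the storage of matrices, and Section IV the decomposition of systems. Section V proves the two bounds, and Section VI lists open questions.

## II. Problem setup and preliminary notions

The controller of [1] is

$$\dot x=-x+\Phi(Wx+d)+Bu,\qquad y=Cx,$$

where $x\in\mathbb R^N$ and $\Phi$ applies $\log(1+e^x)$ to each entry. Its linearization at an equilibrium has the form

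$$\Sigma^{\rm L}=(-I+DW,\,B,\,C).$$

By [1, Section II], every diagonal $D$ with diagonal entries in $(0,1)$ arises from some bias $d$ and equilibrium.

We identify systems with their transfer functions. A *task* is a real, stable, strictly proper system of order at most $n$, with $m$ inputs and $p$ outputs. For tasks $\Sigma_1^{\rm D},\dots,\Sigma_M^{\rm D}$, the optimal cost in [1] is

$$\mathcal J_N=\inf_{W,B,C,D_1,\dots,D_M}\ \sum_{i=1}^M\|\Sigma_i^{\rm D}-\Sigma_i^{\rm L}\|_2^2,$$

where all matrices $-I+D_iW$ are Hurwitz. Define

$$\mathcal E(N)=\sup_{\text{tasks}}\frac{\mathcal J_N}{\sum_i\|\Sigma_i^{\rm D}\|_2^2},\qquad N_\varepsilon=\min\{N:\mathcal E(N)\le\varepsilon^2\}.$$

By density, the supremum is unchanged if the tasks must be distinct and minimal, as in [1].

**Theorem II.1** ***(Size of the neural controller)*** Let $M,n,m,p\ge1$, $q=\max\{m,p\}$, and

$$\nu=n+\min\Big\{Mn,\ \sqrt{\frac{Mnq}{\log(1+Mn/q)}},\ \frac{nq}{\log(1+n)}\Big\}.$$

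For every $\varepsilon\in(0,1)$,

$$c_\varepsilon\,\nu\ \le\ N_\varepsilon\ \le\ c_0\,\varepsilon^{-2}\nu,$$

where $c_0$ is an absolute constant and $c_\varepsilon>0$ depends only on $\varepsilon$.

In particular, $\mathcal E(N)\to1$ when $N/\nu\to0$, and $\mathcal E(N)\to0$ when $N/\nu\to\infty$. For $q\le n$, the first $(n/q)\log(1+n/q)$ tasks cost only a constant factor more than one task. The second term of $\nu$ then grows like $\sqrt{M/\log M}$ until it saturates at $nq/\log(1+n)$.

*Remark 1.* As in [1], the theorem concerns linearizations and the summed cost, and the weights may depend on the tasks. Our construction uses large weights and an exhaustive search. We do not claim that the dependence on $\varepsilon$ is optimal. $\square$

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants in all proofs. The letter $c$ denotes a positive absolute constant that may change from line to line.

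It is convenient to design circuits first and convert them to neurons afterwards. A *circuit* of size $g$ has nodes $z_1,\dots,z_g$ and fixed complex matrices $P,Q,R$. Node $j$ receives $v_j=(Pz+Qu)_j$, and the output is $y=Rz$. Each node is either a *gain*, $z_j=\gamma_jv_j$, or an *integrator*, $\dot z_j=v_j$.

A *setting* assigns complex values to the $\gamma_j$ so that no directed cycle consists only of nonzero gains. It is *stable* if the resulting differential equation is asymptotically stable and every path from $u$ to $y$ meets an integrator or a zero gain. A circuit without integrators is *static*. The circuit $(P^\top,R^\top,Q^\top)$ has the transposed transfer functions. A *switch* on a vector signal is a group of gains, one per coordinate, all set to $0$ or all set to $1$.

**Lemma II.2** ***(From circuits to neurons)*** Suppose that a circuit of size $g$ has $M$ stable settings with impulse responses $h_1,\dots,h_M$. Then controllers with at most $12g$ neurons have stable linearizations whose impulse responses are arbitrarily close in $L^2$ to $\operatorname{Re}h_1,\dots,\operatorname{Re}h_M$.

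*Proof.* Separating real and imaginary parts gives a real circuit of size at most $4g$. Let $\rho$ be large, and let $\bar\gamma$ exceed the modulus of every gain value used. For each node, introduce a buffer neuron

$$\dot\eta_j=-\eta_j+\tfrac12(-2\rho\eta_j)+\rho(Qu)_j,$$

and put $v_j=(Pz)_j+\eta_j$. An integrator becomes the neuron $\dot z_j=-z_j+\frac12(2z_j+2v_j)$. A gain becomes two neurons,

$$\dot x_j^\pm=-x_j^\pm+\frac{1\pm\gamma_j/\bar\gamma}{2}\,\rho\,(\pm\bar\gamma v_j-z_j),\qquad z_j=x_j^++x_j^-.$$

These equations have the form $(-I+DW,B,C)$, and only $D$ depends on the setting. They give $\dot z_j=-(1+\rho)z_j+\rho\gamma_jv_j$. In the coordinates $(z_j,x_j^+)$, the variable $x_j^+$ affects nothing else and contributes the eigenvalue $-1$.

Let $\theta=\rho/(s+1+\rho)$ with $\operatorname{Re}s\ge0$. Since the nonzero gains are acyclic, eliminating gains and buffers leaves

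$$s\xi=\mathsf A(\theta)\xi+\mathsf B(\theta)u,\qquad y=\mathsf C(\theta)\xi,$$

where $\xi$ collects the integrators. The three matrices are polynomials in $\theta$, and at $\theta=1$ they describe the original circuit.

Since $|\theta|\le1$, we have $\|(sI-\mathsf A(\theta))^{-1}\|\le2/|s|$ outside a half-disc that does not depend on $\rho$. On that half-disc, $\theta\to1$ uniformly as $\rho\to\infty$, and $sI-\mathsf A(1)$ is invertible. So for large $\rho$ the network has no eigenvalue with $\operatorname{Re}s\ge0$. Its transfer function converges pointwise and is bounded by a fixed multiple of $1/(1+|s|)$. Dominated convergence gives convergence in $\mathcal H_2$. $\blacksquare$

## III. Storing many matrices in one circuit

Call a random $\ell\times\ell$ matrix $K$ a *noisy identity* if $\mathbb EK=I$ and, for all matrices $A$ and vectors $x$,

$$\mathbb E|AKx|^2\lesssim|Ax|^2+\|A\|_F^2\,|x|^2/\ell.\tag{1}$$

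**Theorem III.1** ***(Shared storage)*** Let $X_1,\dots,X_M\in\mathbb C^{\ell\times\ell}$. There is a random static circuit of size $O(S(M,\ell))$, where

$$S(M,\ell)=\min\Big\{\ell\sqrt{\frac M{\log(1+M)}},\ \frac{\ell^2}{\log(1+\ell)}\Big\},$$

with $M$ random settings that compute $\widehat X_i=K_iX_iK_i'$. For each $i$, the matrices $K_i$ and $K_i'$ are independent noisy identities whose laws do not depend on $X_1,\dots,X_M$.

To obtain the first term of $S$, we let a group of $t$ matrices share about $t/\log t$ stored factors. Each member of the group interleaves these factors with different fixed matrices. Lemma III.3 shows that such products take enough distinct values. Lemma III.4 shows how to read all the factors of one group at once.

We treat two cases together:

- **(a)** $\mathfrak h$ is the space of traceless skew-Hermitian $\ell\times\ell$ matrices, $t\ge1$, and $\Lambda=t$.
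- **(b)** $\mathfrak h$ is the diagonal part of that space, $t=1$, and $\Lambda=\ell$.

For a *word* $w=(H_1,\dots,H_k)\in\mathfrak h^k$ and unitary matrices $U_{ij}$, put

$$\Pi_i(w)=e^{H_k}U_{ik}\cdots e^{H_1}U_{i1},\qquad i=1,\dots,t.$$

**Lemma III.2** ***(Concentration [16, Theorem 5.17])*** Let $f$ be a real function of independent Haar unitary $\ell\times\ell$ matrices. If $f$ is $L$-Lipschitz for the Euclidean sum of Frobenius distances, then $\Pr(f\ge\mathbb Ef+x)\le e^{-(\ell-2)x^2/(24L^2)}$ for $x>0$.

**Lemma III.3** ***(Separated products)*** Let $\ell$ exceed a suitable absolute constant. In both cases there are $k\lesssim\Lambda/\log(1+\Lambda)$, matrices $U_{ij}$, and a finite set $\mathcal W$ of at least $e^{ct\ell^2}$ words such that

$$\sum_{i=1}^t\|\Pi_i(w)-\Pi_i(w')\|_F^2\ge t\ell/5\qquad\text{for all distinct }w,w'\in\mathcal W.$$

*Proof.* Let $\delta=\dim_{\mathbb R}\mathfrak h$ and $\Omega=\{H\in\mathfrak h:\|H\|\le1/4\}$. We claim that $\operatorname{vol}\Omega\ge(c\ell/\delta)^{\delta/2}$. In case (a), a standard Gaussian element of $\mathfrak h$ has density at most $1$, and it has operator norm $O(\sqrt\ell)$ with probability at least $1/2$ [17, Section 4.4]. In case (b), $\Omega$ contains the projection of a facet of $\mathrm i[-1/8,1/8]^\ell$, which has volume $4^{-\delta}\ell^{-1/2}$. This proves the claim.

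A ball of radius $\sqrt\ell$ in $\mathfrak h^k$ has volume at most $(2\pi e\ell/(k\delta))^{k\delta/2}$. Hence a maximal $\sqrt\ell$-separated subset of $\Omega^k$ has at least $(ck)^{k\delta/2}$ words. Since $t\ell^2/\delta\le2\Lambda$, this exceeds $e^{t\ell^2}$ when $k$ is a sufficiently large multiple of $\Lambda/\log(1+\Lambda)$.

Fix two of these words. Put $\sigma_j^2=\|H_j-H_j'\|_F^2/\ell\le1/4$ and $Z_j=e^{-H_j'}e^{H_j}$. The identity

$$Z_j-I=\int_0^1e^{-xH_j'}(H_j-H_j')e^{xH_j}\,dx$$

gives $\|Z_j-I\|_F\le\sigma_j\sqrt\ell$ and $\|Z_j-I-(H_j-H_j')\|_F\le\sigma_j\sqrt\ell/4$. The traceless part of $Z_j$ therefore has Frobenius norm at least $\frac34\sigma_j\sqrt\ell$. Since $\|Z_j\|_F^2=\ell$, it follows that $|\operatorname{tr}Z_j|/\ell\le e^{-\sigma_j^2/4}$.

Choose the $U_{ij}$ independently from Haar measure. Induction on $k$ gives

$$\Pi_i(w')^*\Pi_i(w)=\prod_{j=1}^kV_{ij}^*Z_jV_{ij},\qquad V_{ij}=U_{ij}e^{H_{j-1}}U_{i,j-1}\cdots e^{H_1}U_{i1},$$

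and the $V_{ij}$ are again independent and Haar distributed. Let $f=\sum_i\operatorname{Re}\operatorname{tr}\Pi_i(w')^*\Pi_i(w)$.

Because $\sum_j\sigma_j^2\ge1$, there is an index set $\mathcal S$ with $1\le\sum_{j\in\mathcal S}\sigma_j^2\le2$. Condition on the $V_{ij}$ with $j\notin\mathcal S$. Since $\mathbb EV^*ZV=(\operatorname{tr}Z/\ell)I$, the conditional mean of $f$ is at most $e^{-1/4}t\ell<0.8\,t\ell$.

Writing $V^*ZV=I+V^*(Z-I)V$ shows that $f$ is $2\sigma_j\sqrt\ell$-Lipschitz in $V_{ij}$. Its joint Lipschitz constant in the unconditioned variables thus satisfies $L^2\le8t\ell$. Lemma III.2 gives $\Pr(f>0.9\,t\ell)\le e^{-c_1t\ell^2}$ for an absolute $c_1\in(0,1)$.

Keep $\lfloor e^{c_1t\ell^2/2}\rfloor$ words and take a union bound over pairs. The sum in the statement equals $2t\ell-2f$, so the lemma follows. $\blacksquare$

A *slot* is a position in a circuit at which a signal in $\mathbb C^\ell$ is multiplied by a replaceable matrix.

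**Lemma III.4** ***(Simultaneous retrieval)*** Let $T$ be sufficiently large and $k\le T^{1/21}$. Consider an acyclic static circuit with $k$ slots, and $T$ prescribed ways of filling them. The slots can be replaced by $O(\ell\sqrt{kT})$ gains so that each filling is obtained by a setting of these gains.

*Proof.* Round $k$ up to a power of two, so that $k\le T^{1/20}$. Let $L$ be the least integer with $4^L\ge6kT$. Then $k\le2^{L/10}$.

Following the idea of [15], form a bipartite graph on two copies of $\{0,1\}^L$, joining $a$ and $b$ when their Hamming distance is in $[L/2,3L/5]$. For large $L$ it has at least $4^L/3$ edges.

For each coordinate set $\mathcal I$ with $L/2\le|\mathcal I|\le3L/5$, choose a binary linear code $\mathcal Z_{\mathcal I}$ supported on $\mathcal I$, with $k$ words and minimum weight greater than $L/10$. Its generators can be chosen greedily, because a Hamming ball of radius $L/10$ in $\{0,1\}^{\mathcal I}$ has at most $2^{0.73|\mathcal I|}<2^{|\mathcal I|}/k$ points.

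The edges whose endpoints differ exactly on $\mathcal I$ split into classes

$$\{(a\oplus z,\,b\oplus z):z\in\mathcal Z_{\mathcal I}\}.$$

If $z\ne z'$, the distance from $a\oplus z$ to $b\oplus z'$ is less than $3L/5-L/10=L/2$. Each class is therefore a matching of $k$ edges with no further edge among its endpoints.

Color the vertices independently with $2k^2$ colors. With probability at least $1/2$, a given class has no repeated color on either side. Fix a coloring with at least $4^L/(6k)\ge T$ such classes, and assign one class to each filling.

Place a switch of width $\ell$ at each vertex. Use the $k$ matrices of a filling as the fixed left-to-right weights on the edges of its class. All other weights between the two sides are zero. For each slot and color, add a switch from the slot input to all left vertices of that color, and a switch from the sum of the right vertices of that color to the slot output.

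To retrieve a filling, open the switches at the endpoints of its class and the $2k$ corresponding color switches. The input of each slot then reaches only the output of that slot, through the correct matrix, so no cycle is created. The number of gains is $\ell(2^{L+1}+4k^3)\lesssim\ell\sqrt{kT}$. $\blacksquare$

*Proof of Theorem III.1.* If $\ell$ is bounded, use one gain per entry. If $M$ is bounded, use $M$ switches. In both cases $K_i=K_i'=I$. Assume from now on that $\ell$ and $M$ are large.

First consider unitary targets $R_1,\dots,R_t$. Let the $V_i$ be Haar unitary matrices. Let the entries of the matrices $\Gamma_i$ have real and imaginary parts distributed as $\mathcal N(0,1/\ell)$. All these variables are independent. We compute

$$\widehat R_i=\beta^{-1}\Gamma_i\Pi_i(w)V_i,$$

with a word $w$ and a scalar $\beta$ chosen as follows.

The matrices $\Gamma_i'=V_iR_i^*\Gamma_i$ have the same joint law as the $\Gamma_i$ and are independent of the $V_i$. Choose $w\in\mathcal W$ to maximize $\sum_i\operatorname{Re}\operatorname{tr}\Gamma_i'\Pi_i(w)$. Sudakov's inequality [17, Section 7.4] states that $r$ centered jointly Gaussian variables at pairwise $L^2$ distance at least $a$ have expected maximum at least $ca\sqrt{\log r}$. By Lemma III.3, it applies with $a^2=t/5$ and $\log r\ge ct\ell^2$. Hence

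$$\beta:=\frac1{t\ell}\,\mathbb E\sum_i\operatorname{tr}\Gamma_i'\Pi_i(w)\qquad\text{satisfies}\qquad|\beta|\ge c.$$

Assign the targets to the $t$ positions by a uniformly random cyclic shift. A given target $R$ is then computed as $RK$, where

$$K=\beta^{-1}V_\iota^*\Gamma_\iota'\Pi_\iota(w)V_\iota$$

and $\iota$ is uniform and independent of $(\Gamma',V)$. The law of $K$ does not depend on the targets and is invariant under unitary conjugation. Moreover, $\mathbb EK=I$ and $\mathbb E\|K\|_F^2\lesssim\ell$.

Write $K=\zeta I+K_0$ with $K_0$ traceless. Then $\mathbb E|\zeta|^2\lesssim1$. Conjugation acts irreducibly on traceless matrices, so the second-moment operator of $K_0$ is the scalar $\mathbb E\|K_0\|_F^2/(\ell^2-1)\lesssim1/\ell$ on that space. This proves (1).

Now split $M$ unitary targets into groups of $t$, padding the last group. Use the same $\Gamma_i,V_i,U_{ij}$ for all groups, so that only the word depends on the group.

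In case (b) the factors $e^{H_j}$ are diagonal, and $k\ell\lesssim\ell^2/\log(1+\ell)$ gains suffice. In case (a), take $t=\lceil M^{1/25}\rceil$ and $T=\lceil M/t\rceil$, so that $k\le T^{1/21}$ for large $M$. Switching among the $t$ choices of each fixed matrix takes $O(tk\ell)$ gains. Treat the factors $e^{H_j}$ as slots and apply Lemma III.4. The total size is

$$O\big(tk\ell+\ell\sqrt{kT}\big)=O\big(\ell\sqrt{M/\log(1+M)}\big).$$

Finally, take a singular value decomposition $X=R\Theta R'$ of each target. Use two independent circuits for the unitary factors and $\ell$ gains for $\Theta$. The result is $RK\Theta R'K'=(RKR^*)XK'$, and $RKR^*$ has the law of $K$. $\blacksquare$

## IV. Sampling and multiplexing linear systems

Noise in the matrices of an arbitrary realization can destroy accuracy and stability. This section provides a representation in which the poles are set exactly and only the input and output directions are noisy. Systems may have complex coefficients here.

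For $\lambda=a+\mathrm i\omega$ with $a>0$, let

$$e_\lambda(s)=\frac{\sqrt{2a}}{s+\bar\lambda}.$$

Then $\|e_\lambda\|_2=1$, and $\langle f,e_\lambda\rangle=\sqrt{2a}\,f(\lambda)$ for $f\in\mathcal H_2$.

For a system $G$ with impulse response $g$, let $\mathsf H_G$ be the integral operator on $(0,\infty)$ with kernel $(tt')^{-1/4}g(t+t')$. Its rank is at most the order of $G$. Since $\int_0^x(t(x-t))^{-1/2}dt=\pi$, its Hilbert–Schmidt norm satisfies

$$\|\mathsf H_G\|_{\rm HS}^2=\pi\|G\|_2^2.\tag{2}$$

**Lemma IV.1** ***(First-order atoms)*** Let $G$ be stable and strictly proper, of order at most $n$. There are a number $0\le\alpha\le\pi\sqrt n\,\|G\|_2$ and a random *atom* $(\lambda,\mathbf c,\mathbf b)$, with $|\mathbf c|=|\mathbf b|=1$, such that

$$G=\alpha\,\mathbb E\big[e_\lambda\mathbf c\mathbf b^\top\big],\qquad\mathbb E\big[\,|\log\operatorname{Re}\lambda|+\log(1+|\lambda|)\big]<\infty.$$

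*Proof.* The case $G=0$ is trivial. Otherwise, the singular value decomposition of $\mathsf H_G$ gives

$$g(t+t')=\sum_{k\le n}\sigma_kf_k(t)h_k(t')^\top,\qquad\int_0^\infty\frac{|f_k|^2}{\sqrt t}\,dt=\int_0^\infty\frac{|h_k|^2}{\sqrt t}\,dt=1.$$

By (2), $\sum_k\sigma_k\le\sqrt{\pi n}\,\|G\|_2$. Taking the Laplace transform in both variables gives $-G'(\lambda)=\sum_k\sigma_k\hat f_k(\lambda)\hat h_k(\lambda)^\top$. By Plancherel's theorem,

$$\frac1\pi\iint\frac{|\hat f_k(\lambda)|^2}{\sqrt{2a}}\,d\omega\,da=2\int_0^\infty|f_k(t)|^2\int_0^\infty\frac{e^{-2at}}{\sqrt{2a}}\,da\,dt=\sqrt\pi,$$

and the same holds for $h_k$. The Cauchy–Schwarz inequality now gives

$$\alpha:=\frac1\pi\iint\frac{\|G'(\lambda)\|_*}{\sqrt{2a}}\,d\omega\,da\le\pi\sqrt n\,\|G\|_2.$$

Next,

$$G=-\frac1\pi\iint\frac{G'(\lambda)}{\sqrt{2a}}\,e_\lambda\,d\omega\,da.$$

Indeed, the integral converges absolutely in $\mathcal H_2$. Its pairing with a scalar system of impulse response $\varphi$ is $2\iint tg(t)\overline{\varphi(t)}e^{-2at}\,dt\,da=\int g\bar\varphi\,dt$.

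Draw $\lambda$ with density proportional to $\|G'(\lambda)\|_*/\sqrt a$. Then draw a singular pair of $-G'(\lambda)$ with probability proportional to its singular value. This gives the representation. The density of $\lambda$ is bounded by a multiple of $a^{-1/2}(1+|\lambda|)^{-2}$, so the logarithmic moments are finite. $\blacksquare$

Sampling $n$ atoms produces matrices of shape $q\times n$. When $q\ll n$, this shape is too thin to benefit fully from Theorem III.1. We will let $r$ atoms share each wire, and separate them with the following filter bank.

**Lemma IV.2** ***(Isotropic filter bank)*** Let $G$ be $q\times q$, with atoms as in Lemma IV.1, and let $r\ge2$. There is a stable proper $r\times1$ system $F$ of order at most $r-1$, with $|F(\mathrm i\omega)|=1$, that has the following properties. Write

$$\kappa_\lambda(s)=F(\lambda)^*F(s),\quad\mathbf F=F\otimes I_q,\quad\tilde{\mathbf c}=\overline{F(\lambda)}\otimes\mathbf c,\quad\tilde{\mathbf b}=\overline{F(\lambda)}\otimes\mathbf b.$$

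1. For every real $\omega$, $\mathbb E|\kappa_\lambda(\mathrm i\omega)|^2\le1/r$.
2. The function $\widetilde G=\alpha\mathbb E[e_\lambda\tilde{\mathbf c}\tilde{\mathbf b}^\top]$ satisfies $\|\widetilde G\|_2\le\|G\|_2$.
3. The remainder $G^0=G-\mathbf F^\top\widetilde G\mathbf F$ is stable and strictly proper, has order at most $2qr$, and satisfies $\|G^0\|_2\le2\|G\|_2$.

*Proof.* Let $\mu_\lambda$ be the Poisson measure of $\lambda$ on the imaginary axis, and let $\mu=\mathbb E\mu_\lambda$. Put $\mathbf p(s)=(1,s,\dots,s^{r-1})^\top$. Consider

$$\Psi(H)=\int\log(\mathbf p^*H\mathbf p)\,d\mu,\qquad H\succ0,\quad\det H=1.$$

This function is finite by the moment condition, and it is continuous. We show that it attains its minimum.

If $\operatorname{Re}z\le0$, then

$$\int\log|s-z|\,d\mu_\lambda(s)=\log|\lambda-z|\ge\log(1+|z|)-\log\frac{1+2|\lambda|}{\operatorname{Re}\lambda}.$$

The same lower bound holds for $\operatorname{Re}z>0$, by reflection in the axis. A polynomial $f=f_0\prod_k(s-z_k)$ with a unit coefficient vector has $|f_0|\prod_k(1+|z_k|)\ge1$. So $\int\log|f|\,d\mu$ is bounded below, uniformly over such polynomials of degree less than $r$. Applying this to a leading eigenvector of $H$ gives $\Psi(H)\ge\log\|H\|-\text{const}$. The sublevel sets of $\Psi$ are therefore compact.

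Let $H$ be a minimizer. Factor $\mathbf p^*H\mathbf p=|\chi|^2$ on the axis, with $\chi$ Hurwitz of degree $r-1$. Set $F=H^{1/2}\mathbf p/\chi$. Differentiating $\Psi$ along $H^{1/2}e^{xT}H^{1/2}$, for all traceless Hermitian $T$, gives $\int FF^*d\mu=I/r$. Since $F(\lambda)=\int F\,d\mu_\lambda$, Jensen's inequality gives $|F(\lambda)|\le1$ and $\mathbb EF(\lambda)F(\lambda)^*\preceq I/r$. This proves 1.

For bounded analytic $\varphi$, the orthogonal projection of $\bar\varphi e_\lambda$ onto $\mathcal H_2$ is $\overline{\varphi(\lambda)}e_\lambda$. Block $(j,k)$ of $\widetilde G$ is thus the projection of $\overline{F_jF_k}\,G$. Since $\sum_{j,k}|F_jF_k|^2=1$ on the axis, this proves 2, and hence the norm bound in 3.

Finally, $G^0=\alpha\mathbb E[(1-\kappa_\lambda^2)e_\lambda\mathbf c\mathbf b^\top]$. The polynomial identity

$$\mathbf p(-\bar s)^*H\mathbf p(s)=\overline{\chi(-\bar s)}\,\chi(s)$$

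shows that the polynomial $\chi\,(1-\kappa_\lambda)$ vanishes at $s=-\bar\lambda$. This cancels the pole of $e_\lambda$. So $(1-\kappa_\lambda^2)e_\lambda$ is strictly proper with denominator $\chi^2$, whatever the value of $\lambda$. The same is then true of every entry of $G^0$, whose order is at most $2q(r-1)$. $\blacksquare$

## V. Bounds on the multi-task control problem

### A. Upper bound

**Theorem V.1** ***(Unbiased implementation)*** Let $G_1,\dots,G_M$ be stable, strictly proper $q\times q$ systems of order at most $n$. There is a random circuit of size $O(\nu)$, with $M$ stable settings, whose transfer functions satisfy

$$\mathbb E\widehat G_i=G_i,\qquad\mathbb E\|\widehat G_i\|_2^2\lesssim\|G_i\|_2^2.\tag{3}$$

This implies the upper bound of Theorem II.1. Pad the tasks with zeros to make them $q\times q$, and average $O(\varepsilon^{-2})$ independent copies of the circuit. The expected total squared error is at most $\varepsilon^2\sum_i\|G_i\|_2^2$, so some outcome achieves this bound. Taking real parts and discarding the padding cannot increase the error. Lemma II.2 then gives $N_\varepsilon\lesssim\varepsilon^{-2}\nu$.

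*Proof.* Size $O(Mn)$ is achieved by realizing the systems separately, with a switch between each state vector and the output. It remains to obtain the other two terms of the minimum. We describe the construction for one system $G$ and omit its index.

*Case 1: $q\ge n$.* Draw $n$ independent atoms. Put

$$X_c=[\mathbf c_1\cdots\mathbf c_n],\qquad X_b=[\mathbf b_1\cdots\mathbf b_n],\qquad E=\operatorname{diag}(e_{\lambda_j}).$$

Let $h=\lceil q/n\rceil$, and pad the matrices to $hn$ rows. Theorem III.1 can store the $M$ matrices $X_c$ in either of two ways:

- Cut each matrix into $h$ square blocks, and use one circuit per block position. The size is $O(hS(M,n))$, which is $O(nq/\log(1+n))$.
- Concatenate the matrices of $h$ systems into one square matrix, and select the required columns by switches. The size is $O(S(\lceil M/h\rceil,hn))$. With $\tau=Mn/q$, we have $\lceil M/h\rceil\le1+\tau$, so the size is $O(q\sqrt{\tau/\log(1+\tau)})$.

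These are the two required terms. In both constructions the estimate $\widehat X$ is unbiased. Since the columns have norm at most one, (1) also gives

$$\mathbb E|\widehat Xx|^2\lesssim|Xx|^2+|x|^2.\tag{4}$$

Store the matrices $X_b$ independently in the same way, and set $\widehat G=(\alpha/n)\widehat X_cE\widehat X_b^\top$. The block $(\alpha/n)E$ takes $n$ integrators and $O(n)$ gains. The setting is stable, and $\mathbb E\widehat G=G$.

Apply (4) first to columns and then to rows. Since $\|X_cE\|_2^2=\|EX_b^\top\|_2^2=\|E\|_2^2=n$, we obtain

$$\mathbb E\|\widehat G\|_2^2\lesssim\frac{\alpha^2}{n^2}\Big(\mathbb E\Big\|\sum_je_{\lambda_j}\mathbf c_j\mathbf b_j^\top\Big\|_2^2+3n\Big)\le\|G\|_2^2+\frac{4\alpha^2}n\lesssim\|G\|_2^2.$$

*Case 2: $q<n$.* Let $r=\lceil\sqrt{n/q}\rceil$, $\ell=qr$ and $J=r\ell$. Then $\sqrt{nq}\le\ell\le2\sqrt{nq}$ and $n\le J\le4n$. Take $F$ from Lemma IV.2.

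Draw $J$ independent atoms, and independent uniform phases $\xi_j,\xi_j'$. Assign the indices to $\ell$ wires, $r$ to each, and let $[j]$ be the wire of index $j$. Define $\ell\times\ell$ matrices $X_c,X_b$ and a diagonal system $E$ by

$$(X_c)_{\cdot w}=\sum_{[j]=w}\xi_j\tilde{\mathbf c}_j,\qquad(X_b)_{\cdot w}=\sum_{[j]=w}\xi_j'\tilde{\mathbf b}_j,\qquad E_{ww}=\sum_{[j]=w}\overline{\xi_j\xi_j'}\,e_{\lambda_j}.$$

Two independent uses of Theorem III.1 give $\widehat X_c=K_1X_cK_2$ and $\widehat X_b=K_3X_bK_4$. The four noisy identities are mutually independent. Their law does not depend on the stored matrices, so they are also independent of the atoms and phases. Set

$$Y=\frac\alpha J\,\mathbf F^\top\widehat X_cE\widehat X_b^\top\mathbf F.$$

Each copy of $F$ or $F^\top$ takes $O(r^2)$ nodes, with one gain per entry of a stable realization. There are $2q$ copies, and $E$ takes $O(J)$ nodes. The circuit therefore has size $O(n+S(M,\ell))$. It is a cascade of stable blocks with $E$ strictly proper, so the setting is stable.

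Expanding the product gives

$$Y=\frac\alpha J\sum_{j,k,k'}\xi_k\bar\xi_j\,\xi_{k'}'\bar\xi_j'\,Y_{jkk'},$$

$$Y_{jkk'}=e_{\lambda_j}(K_2)_{[k][j]}(K_4)_{[k'][j]}\,(\mathbf F^\top K_1\tilde{\mathbf c}_k)(\mathbf F^\top K_3\tilde{\mathbf b}_{k'})^\top.$$

The phase factor equals $1$ when $j=k=k'$. The factors of all other triples are orthonormal and have mean zero. Hence $\mathbb EY=\mathbf F^\top\widetilde G\mathbf F$, and

$$\mathbb E\|Y\|_2^2\le\frac{\alpha^2}{J^2}\Big(\mathbb E\Big\|\sum_jY_{jjj}\Big\|_2^2+\sum_{j,k,k'}\mathbb E\|Y_{jkk'}\|_2^2\Big).\tag{5}$$

For the first term, write $\sum_jY_{jjj}=\mathbf F^\top K_1ZK_3^\top\mathbf F$, where

$$Z=\sum_j\vartheta_je_{\lambda_j}\tilde{\mathbf c}_j\tilde{\mathbf b}_j^\top,\qquad\vartheta_j=(K_2)_{[j][j]}(K_4)_{[j][j]}.$$

By (1), the first term is $O(\mathbb E\|Z\|_2^2)$, and $\mathbb E|\vartheta_j|^2\lesssim1$. Independence of the atoms and part 2 of Lemma IV.2 give

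$$\alpha^2\,\mathbb E\|Z\|_2^2\le\mathbb E\Big|\sum_j\vartheta_j\Big|^2\|\widetilde G\|_2^2+\alpha^2\sum_j\mathbb E|\vartheta_j|^2\lesssim J^2\|G\|_2^2+\alpha^2J.$$

For the second term, fix a frequency $\omega$ and put

$$a_{jk}=\big(\mathbf 1_{[j]=[k]}+1/\ell\big)\big(|\kappa_{\lambda_k}(\mathrm i\omega)|^2+1/r\big).$$

We have $\mathbf F^\top\tilde{\mathbf c}_k=\kappa_{\lambda_k}\mathbf c_k$ and $\|\mathbf F(\mathrm i\omega)\|_F^2/\ell=1/r$. Averaging over $K_1,\dots,K_4$ with (1) therefore yields

$$\sum_{k,k'}\mathbb E_K\|Y_{jkk'}(\mathrm i\omega)\|_F^2\lesssim|e_{\lambda_j}(\mathrm i\omega)|^2\Big(\sum_ka_{jk}\Big)^2.$$

Every $a_{jk}$ lies in $[0,4]$. Those with $k\ne j$ are independent of each other and of atom $j$. By part 1 of Lemma IV.2, their means sum to at most $2r\cdot2/r=4$. So the conditional second moment of $\sum_ka_{jk}$, given atom $j$, is $O(1)$. Integrating over $\omega$ and summing over $j$ bounds the second term in (5) by $O(J)$. Thus

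$$\mathbb E\|Y\|_2^2\lesssim\|G\|_2^2+\alpha^2/J\lesssim\|G\|_2^2.$$

The remainders $G^0=G-\mathbb EY$ have order at most $2\ell$ and norm at most $2\|G\|_2$. Implement them by Case 1, with both $n$ and $q$ replaced by $2\ell$, and add the result to $Y$. This gives (3) with total size $O(n+S(M,\ell))$.

It remains to compare this size with $\nu$. Since $\ell\ge\sqrt n$, we have $\ell^2/\log(1+\ell)\lesssim nq/\log(1+n)$. The other term of $S$ is $O(\sqrt{Mnq/\log(1+M)})$. If $M\le n/q$, it is $O(n)$. If $M>n/q$, then $\log(1+Mn/q)\le2\log(1+M)$, and it has the required order. $\blacksquare$

### B. Lower bound

**Theorem V.2** ***($\mathcal H_2$ lower bound)*** Let $0<\varepsilon<1$ and $v=N(N+p+1+M)$. If $\mathcal E(N)\le\varepsilon^2$, then $N\ge(1-\varepsilon^2)n$ and

$$\frac{Mnp}2\log\frac1\varepsilon\le N(N+p)\log\Big(e+\frac{eMn}N\Big)+MN\log(1+n)+2v\log\Big(1+\frac4{\sqrt\varepsilon-\varepsilon}\Big).\tag{6}$$

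If $\mathcal E(N)=0$, then $Mnp\le v$.

The last statement is the parameter count used for the example in the introduction. Inequality (6) limits how far approximation can go below it. At fixed accuracy, a shared weight contributes on the order of $\log(2+Mn/N)$ bits at most, and a bias entry on the order of $\log(1+n)$ bits at most.

The proof uses three standard facts. The degree of a complex affine algebraic set means the sum of the degrees of its irreducible components.

- **(F1)** The degree of an intersection is at most the product of the degrees. Degree does not increase under preimages by affine maps, or under closures of images by affine maps [18].
- **(F2)** For $k<\min\{a,b\}$, the $a\times b$ matrices of rank at most $k$ form a variety of degree $\prod_{j=0}^{a-k-1}\binom{b+j}k/\binom{k+j}k$ [19, Example 19.10]. Each factor is at most $\binom bk$.
- **(F3)** Let $\mathcal V$ be irreducible, of dimension $k$ and degree $\Delta$. Its $2k$-dimensional volume in a ball of radius $R$ centered on $\mathcal V$ lies between $\pi^kR^{2k}/k!$ and $\Delta\pi^kR^{2k}/k!$ [20].

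*Proof.* We use tasks that ignore all inputs but the first, so we may assume $m=1$.

For the first claim, let every task be $G=\sum_{l=1}^ne_{\beta^l}$, placed in one output. By (2), each summand has a rank-one operator $\mathsf H$ with singular value $\sqrt\pi$. Their singular functions are dilates of one function, and they become orthogonal as $\beta\to\infty$. So the $n$ nonzero singular values of $\mathsf H_G$ tend to $\sqrt\pi$. A linearization has an operator of rank at most $N$. The Eckart–Young theorem and (2) give $\mathcal E(N)\ge1-N/n$.

For (6), take tasks in the space

$$\mathcal K=\Big\{\sum_{l=1}^n\frac{\mathbf c_l}{s+l}:\mathbf c_l\in\mathbb R^p\Big\},$$

and identify $\mathcal K^M$ isometrically with $\mathbb R^{Mnp}$. Projecting $\Sigma_i^{\rm L}$ orthogonally onto $\mathcal K$ does not increase its error. This projection is a fixed linear function of the values $\Sigma_i^{\rm L}(1),\dots,\Sigma_i^{\rm L}(n)$.

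Put $x_{il}=((l+1)I-D_iW)^{-1}B$, $y_{il}=Wx_{il}$ and $z_{il}=Cx_{il}=\Sigma_i^{\rm L}(l)$. Collect these vectors in matrices $X,Y,Z$ with $Mn$ columns. Their defining equations can be written as

$$\operatorname{rank}\begin{bmatrix}I_N&X\\W&Y\\C&Z\end{bmatrix}\le N,\qquad\operatorname{rank}\begin{bmatrix}1&\big((y_{il})_j\big)_{l\le n}\\(D_i)_{jj}&\big((l+1)(x_{il})_j-B_j\big)_{l\le n}\end{bmatrix}\le1,$$

for all $i\le M$ and $j\le N$. Regard these as conditions on complex variables $(W,B,C,D_i,X,Y,Z)$. By (F1) and (F2), they define an algebraic set of degree at most

$$\Delta=\binom{N+Mn}N^{N+p}(n+1)^{MN}.$$

Consider its open subset on which all matrices $(l+1)I-D_iW$ are invertible. This subset is the graph of a rational function of the $v$ parameters $(W,B,C,D_i)$. Its closure is therefore an irreducible component of dimension $v$. By (F1), the projected linearizations lie in an irreducible variety $\mathcal V\subset\mathbb C^{Mnp}$ of dimension at most $v$ and degree at most $\Delta$. Taking $C=0$ shows that $0\in\mathcal V$.

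If $\mathcal E(N)=0$, then $\mathcal V\supset\mathbb R^{Mnp}$, and so $v\ge Mnp$.

If $\mathcal E(N)\le\varepsilon^2$, every point of the real unit ball is within $\varepsilon$ of $\mathcal V$. Let $\rho=\sqrt\varepsilon-\varepsilon$, and choose a maximal $\rho$-separated set among the points of $\mathcal V$ of norm at most $2$. The open balls of radius $\rho/2$ around these points are disjoint and lie in the ball of radius $2+\rho/2$. By (F3), there are at most $\Delta(1+4/\rho)^{2v}$ points.

The balls of radius $\varepsilon+\rho=\sqrt\varepsilon$ around their real parts cover the real unit ball. Comparing volumes gives

$$1\le\Delta\,(1+4/\rho)^{2v}\,\varepsilon^{Mnp/2}.$$

Taking logarithms and using $\binom bk\le(eb/k)^k$ proves (6). $\blacksquare$

*Proof of the lower bound in Theorem II.1.* The linearizations of a controller with $N$ neurons are stable settings of a circuit of size $2N$. By transposition and Lemma II.2, exchanging $m$ and $p$ changes $N_\varepsilon$ by at most an absolute factor. We may therefore assume $p=q$.

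Let $N=N_\varepsilon$, $x=Mn/N$ and $\tau=Mn/q$. By (6), there is $L\ge1$, depending only on $\varepsilon$, such that at least one of the following holds:

$$nq\le LN\log(1+n),\qquad x\le L\log(2+x),\qquad x^2\le L\tau\log(2+x).$$

The first gives $N\ge nq/(L\log(1+n))$. If $x$ is bounded in terms of $L$, as it is in the second case, then $N\ge c_\varepsilon Mn$.

Otherwise the third inequality holds with $x\ge2L$. Then $\log(2+x)\le x$, so $x\le L\tau$ and $\tau\ge2$. Substituting back gives $x^2\le L'\tau\log(1+\tau)$, where $L'$ depends only on $\varepsilon$. Equivalently,

$$N\ge\sqrt{\frac{Mnq}{L'\log(1+Mn/q)}}.$$

Together with $N\ge(1-\varepsilon^2)n$, these alternatives give $N_\varepsilon\ge c_\varepsilon\nu$. $\blacksquare$

## VI. Conclusion and future work

At every fixed relative accuracy, we have determined the order of the worst-case number of neurons for the multi-task problem of [1], for any number of tasks and any system dimensions. Three questions remain open. The first is the optimal dependence on $\varepsilon$. The second is whether this size can be reached with moderate weights and an efficient algorithm, such as the gradient method of [1]. The third is an instance-dependent law that measures how much similar tasks reduce the size.
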